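\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\id}{{\mathrm{id}}}

\begin{document}

\title{Guaranteed Classification from a Learnt Similarity\\ via a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A similarity function is usually learnt so that a classifier can be built from it. For bilinear similarities regularized by an arbitrary matrix norm, Guo and Ying \cite{GY} proved that the true error of the classifier is at most the empirical error of the similarity plus a complexity term. Their proof, like the textbook proof of such bounds, combines McDiarmid's inequality, symmetrization with a ghost sample, and the contraction principle. We give a self-contained proof that invokes none of these three results. It consists of an elementary inequality about one example and one induction on the number of examples. We obtain the theorem under the same hypotheses, with both constants halved. The same estimate also yields their generalization bound for the similarity itself.
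\end{abstract}

\section{Introduction}

Many classifiers label a new point by comparing it with known examples, so their accuracy depends on the function used for the comparison. A common practice has two stages: one first learns a similarity function and then trains a classifier on the similarity scores. This raises the question of whether success in the first stage ensures success in the second.

Bellet et al.\ \cite{BHS} answered this question for bilinear similarities with Frobenius-norm regularization. Guo and Ying \cite{GY} treated every matrix norm and allowed both stages to use the same sample. Their analysis passes through three comparisons. McDiarmid's inequality compares the largest gap between true and empirical error with its mean. Symmetrization compares this mean with a Rademacher average of losses. The contraction principle compares that average with a Rademacher average of linear functions. Written out in full, the first and third comparisons each need an induction over the examples, and the second needs an independent copy of the sample.

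In this paper we go from the gap to the linear Rademacher average directly. We allow an arbitrary function $g$ to be added inside the supremum. For one example, splitting $g$ into two halves shows that a centered loss can be replaced by a linear term with a random sign. Since $g$ can absorb the contribution of all the other examples, we can repeat this replacement while bounding an exponential moment. The ghost sample, the Rademacher average of the losses and one of the two inductions then disappear. The only auxiliary fact is Hoeffding's lemma for a single bounded random variable, whose short proof is in the Appendix.

Section \ref{sec:main} gives the setting and the theorems, and Section \ref{sec:related} compares the argument with earlier ones. Section \ref{sec:gen} carries out the induction and applies it to the similarity. Section \ref{sec:class} applies it to the classifier. Section \ref{sec:rad} treats particular norms, and Section \ref{sec:conclusion} concludes.

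\section{Learning Formulation and Main Results}\label{sec:main}

We work in the setting of \cite{GY}. The sample $\bz=\{(x_i,y_i)\}_{i=1}^m$ consists of independent draws from a distribution $\rho$ on $\X\times\{-1,1\}$, where $\X\subseteq\R^d$. A symmetric $d\times d$ matrix $A$ defines the similarity $K_A(x,x')=x^TAx'$. Write $\ell(s)=(1-s)_+$ for the hinge loss and fix a margin $r>0$. The empirical and true errors of $A$ are
\begin{align*}
\E_\bz(A)&=\frac1m\sum_{i=1}^m\ell\Big(\frac1{mr}\sum_{j=1}^m y_iy_jK_A(x_i,x_j)\Big),\\
\E(A)&=\int\ell\Big(\frac1r\int yy'K_A(x,x')\,d\rho(x',y')\Big)\,d\rho(x,y).
\end{align*}
Given any matrix norm $\|\cdot\|$ and any $\lambda>0$, the first stage chooses
\begin{equation}\label{eq:A}
A_\bz\in\arg\min_{A=A^T}\big[\E_\bz(A)+\lambda\|A\|\big].
\end{equation}
The empirical and true errors of a function $f:\X\to\R$ are
\[
\mathscr{E}_\bz(f)=\frac1m\sum_{i=1}^m\ell(y_if(x_i)),\qquad
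\mathscr{E}(f)=\int\ell(yf(x))\,d\rho(x,y).
\]
Using the same sample, the second stage chooses
\begin{equation}\label{eq:f}
f_\bz\in\arg\min\Big\{\mathscr{E}_\bz(f):\ f=\sum_{j=1}^m\alpha_jK_{A_\bz}(x_j,\cdot),\ \ \sum_{j=1}^m|\alpha_j|\le\frac1r\Big\}.
\end{equation}

Let $\|M\|_*=\sup_{\|A\|\le1}\mathrm{trace}(M^TA)$ be the dual norm. Throughout, $\sigma,\sigma_1,\dots,\sigma_m$ are independent uniform signs, independent of the data. The bounds involve
\[
X_*=\sup_{x,x'\in\X}\|x'x^T\|_*,\qquad
\cR_m=\EX\sup_{x\in\X}\Big\|\frac1m\sum_{i=1}^m\sigma_iy_ix_ix^T\Big\|_* .
\]
The first theorem concerns the learnt similarity.

\begin{theorem}\label{thm:sim}
Let $A_\bz$ satisfy \eqref{eq:A} and let $0<\delta<1$. For each choice of sign, with probability at least $1-\delta$,
\[
\pm\big(\E(A_\bz)-\E_\bz(A_\bz)\big)\le\frac{4\cR_m}{\lambda r}+\frac{2X_*}{\lambda r}\sqrt{\frac{2\log(1/\delta)}{m}}.
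\]
\end{theorem}

This is Theorem 1 of \cite{GY} together with its reverse form, with $4\cR_m$ in place of $6\cR_m$. It is proved in Section \ref{sec:gen}. The main theorem concerns the classifier.

\begin{theorem}\label{thm:main}
Let $A_\bz$ and $f_\bz$ satisfy \eqref{eq:A} and \eqref{eq:f}, and let $0<\delta<1$. With probability at least $1-\delta$,
\[
\mathscr{E}(f_\bz)\le\E_\bz(A_\bz)+\frac{2\cR_m}{\lambda r}+\frac{X_*}{\lambda r}\sqrt{\frac{2\log(1/\delta)}{m}}.
\]
\end{theorem}

Theorem 2 of \cite{GY} is the same statement with the last two terms doubled. Our proof is completed in Section \ref{sec:class} and does not use Theorem \ref{thm:sim}.

To illustrate the theorems, put $\kappa_2=\sup_{x\in\X}\|x\|_2$ and $\kappa_\infty=\sup_{x\in\X}\|x\|_\infty$.

\begin{example}\label{ex:sparse}
Let $c=\kappa_\infty^2$ for the $L^1$-norm $\sum_{j,k}|A_{jk}|$, and let $c=\kappa_\infty\kappa_2$ for the mixed $(2,1)$-norm $\sum_j(\sum_kA_{jk}^2)^{1/2}$. In both cases $X_*\le c$ and $\cR_m\le c\sqrt{2\log(2d)/m}$.
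\end{example}

\begin{example}\label{ex:fro}
For the Frobenius norm and for the trace norm, $X_*\le\kappa_2^2$ and $\cR_m\le\kappa_2^2/\sqrt m$.
\end{example}

Since $\log(2d)\le2\log(d+1)$, these estimates and the two theorems imply all the bounds in Examples 1--3 of \cite{GY}.

\section{Related Work}\label{sec:related}

Balcan et al.\ \cite{BBS} showed that a fixed similarity which is good on average gives rise to an accurate linear separator. Bellet et al.\ \cite{BHS} learnt such a similarity and analyzed it by uniform stability. Later, Nicolae et al.\ \cite{NGHS} learnt the similarity and the separator jointly and gave a Rademacher analysis of that method.

The closest work is that of Guo and Ying \cite{GY}. Besides the statements, we take three ideas from it: the bound $\|A_\bz\|\le1/\lambda$, the passage to a class that does not depend on the sample, and the comparison of $f_\bz$ with the classifier whose coefficients are $y_j/(mr)$. They apply concentration, symmetrization and contraction once for each of their two theorems. Here one estimate serves both.

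The shortest earlier route known to us is to regard $f_\bz$ as a linear predictor and apply the general Rademacher bound of \cite{KP,BM}; see also \cite{KST} and \cite[Chapter 26]{SSBD}. That bound contains the whole difficulty, and its proof uses the same three tools. If the contraction principle \cite{LT} is taken in the sharp form of Meir and Zhang \cite{MZ}, this route also gives the constants in Theorem \ref{thm:main}. Our contribution is therefore the proof, and we claim no novelty for the constants.

Several ingredients of the proof are known. Carrying an arbitrary function inside the supremum, and the two-point comparison \eqref{eq:pair} below, come from the proof of contraction in \cite{MZ}; see also Maurer \cite[Lemma 7]{Maurer}. Applying Hoeffding's lemma \cite{Hoeffding} to one variable at a time is the method behind McDiarmid's inequality \cite{McD}, and replacing summands one by one goes back to Lindeberg. Potentials such as our $\Psi_n$, in which the remaining data are represented by Rademacher terms, are used in online learning by Rakhlin et al.\ \cite{RSS}. Rakhlin and Sridharan \cite{RS} derive tail bounds from online regret inequalities, in terms of sequential complexities. In another direction, Khribch and Ch\'erief-Abdellatif \cite{KC} use the convex order to avoid symmetrization for sums with centered scalar coefficients.

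The step we have not seen elsewhere is the splitting \eqref{eq:split}. It lets the two-point comparison act on a centered loss that has not been symmetrized. As a result, the comparison fits inside the induction that gives concentration, and no further pass through the sample is needed.

\section{Generalization Bounds Via One Induction}\label{sec:gen}

We first place all the relevant linear functions in one fixed set. Note that $x^Tx\le\|I\|X_*$ for $x\in\X$. If $X_*=0$, then $\X=\{0\}$ and every error equals $1$. If $X_*=\infty$, there is nothing to prove. We therefore assume $0<X_*<\infty$, so that $\X$ is bounded.

Write $v_i=y_ix_i$, and let $v=yx$ for a generic draw $(x,y)$ from $\rho$. Put
\[
B=\frac{X_*}{\lambda r},\qquad R=\frac{\cR_m}{\lambda r},\qquad
\varepsilon=2R+B\sqrt{\frac{2\log(1/\delta)}{m}},
\]
and define
\[
W=\Big\{w\in\R^d:\ |w^Tu|\le\frac1{\lambda r}\sup_{x\in\X}\|ux^T\|_*\ \text{ for all }u\in\R^d\Big\}.
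\]
This set is compact, convex and symmetric about $0$. All suprema over $w$ below are taken over $W$. They are maxima of jointly continuous functions and hence measurable. Taking $u=v$ and $u=\sum_i\sigma_iv_i$ in the definition gives
\begin{equation}\label{eq:W}
|w^Tv|\le B\quad(w\in W),\qquad \EX\sup_w\sum_{i=1}^m\sigma_iw^Tv_i\le mR.
\end{equation}
Comparison with $A=0$ in \eqref{eq:A} gives $\lambda\|A_\bz\|\le\E_\bz(0)=1$. Since $|u^TA_\bz x|\le\|A_\bz\|\,\|ux^T\|_*$, it follows that
\begin{equation}\label{eq:member}
A_\bz x/r\in W\qquad\text{for every }x\in\X.
\end{equation}

For a $1$-Lipschitz function $\phi:\R\to\R$, set
\[
L_\phi(w)=\int\phi(yw^Tx)\,d\rho(x,y),\qquad
\Delta_\phi=\sup_w\Big[L_\phi(w)-\frac1m\sum_{i=1}^m\phi(w^Tv_i)\Big].
\]
Both theorems of Section \ref{sec:main} rest on the following estimate.

\begin{theorem}\label{thm:uniform}
For every $1$-Lipschitz $\phi$ and every $t>0$,
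\begin{equation}\label{eq:mgf}
\EX\, e^{tm\Delta_\phi}\le e^{2tmR+mt^2B^2/2}.
\end{equation}
Consequently, $\Delta_\phi\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Write $D(w,v)=L_\phi(w)-\phi(w^Tv)$ for the centered loss. We treat one example first and then the whole sample.

\textbf{Step 1.} We claim that, for every continuous $g:W\to\R$,
\begin{equation}\label{eq:one}
\EX_v\sup_w\big[g(w)+D(w,v)\big]\le\EX_{v,\sigma}\sup_w\big[g(w)+2\sigma w^Tv\big].
\end{equation}
Let $a_\pm(v)=\sup_w\big[\tfrac12g(w)\pm\phi(w^Tv)\big]$. For every $w\in W$,
\begin{equation}\label{eq:split}
g(w)+D(w,v)=\big[\tfrac12g(w)+L_\phi(w)\big]+\big[\tfrac12g(w)-\phi(w^Tv)\big]\le\EX a_++a_-(v).
\end{equation}
Hence the left side of \eqref{eq:one} is at most $\EX_v[a_+(v)+a_-(v)]$. Now fix $v$. Given $p,q\in W$, choose $s\in\{-1,1\}$ with $s(p-q)^Tv=|(p-q)^Tv|$. The Lipschitz condition gives
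\begin{equation}\label{eq:pair}
\begin{split}
&\big[\tfrac12g(p)+\phi(p^Tv)\big]+\big[\tfrac12g(q)-\phi(q^Tv)\big]\\
&\qquad\le\tfrac12\big[g(p)+2sp^Tv\big]+\tfrac12\big[g(q)-2sq^Tv\big]
\le\EX_\sigma\sup_w\big[g(w)+2\sigma w^Tv\big].
\end{split}
\end{equation}
The supremum of the first line over $p,q$ is $a_+(v)+a_-(v)$. Averaging over $v$ proves \eqref{eq:one}.

\textbf{Step 2.} For $0\le n\le m$, let
\[
\Psi_n(g)=\EX\sup_w\Big[g(w)+2\sum_{i=1}^n\sigma_iw^Tv_i\Big].
\]
We show by induction on $n$ that, for every continuous $g:W\to\R$,
\begin{equation}\label{eq:ind}
\EX\exp\Big(t\sup_w\Big[g(w)+\sum_{i=1}^nD(w,v_i)\Big]\Big)\le e^{t\Psi_n(g)+nt^2B^2/2}.
\end{equation}
For $n=0$ the two sides are equal. For $n\ge1$, condition on $v_n$ and apply the induction hypothesis to $g+D(\cdot,v_n)$. This bounds the left side by
\[
e^{(n-1)t^2B^2/2}\,\EX\, e^{tF(v_n)},\qquad\text{where } F(v)=\Psi_{n-1}\big(g+D(\cdot,v)\big).
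\]
By \eqref{eq:W}, changing $v$ changes $D(w,v)$ by at most $2B$, uniformly in $w$. Thus $F$ takes its values in an interval of length $2B$, and Lemma \ref{lem:hoeffding} in the Appendix gives
\[
\EX\, e^{tF(v_n)}\le e^{t\,\EX F(v_n)+t^2B^2/2}.
\]
Next fix $(\sigma_i,v_i)_{i<n}$, apply \eqref{eq:one} to the function $g(w)+2\sum_{i<n}\sigma_iw^Tv_i$, and average over the fixed variables. The result is $\EX F(v_n)\le\Psi_n(g)$, which completes the induction.

Since $\Psi_m(0)\le2mR$ by \eqref{eq:W}, the case $n=m$, $g=0$ gives \eqref{eq:mgf}. Finally, take $t=B^{-1}\sqrt{2\log(1/\delta)/m}$, so that $\varepsilon=2R+tB^2$. Markov's inequality then yields $\Pr(\Delta_\phi>\varepsilon)\le e^{-mt^2B^2/2}=\delta$.
\end{proof}

We now apply this estimate to the learnt similarity.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sim}}]
Let $\mu=\EX v$, $\hat\mu=\frac1m\sum_iv_i$ and $\hat w=A_\bz\hat\mu/r$. Then $\hat w\in W$ by \eqref{eq:member}, because $W$ is convex and symmetric. The two errors are
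\[
\E_\bz(A_\bz)=\frac1m\sum_{i=1}^m\ell(\hat w^Tv_i),\qquad \E(A_\bz)=L_\ell(A_\bz\mu/r).
\]
Let $\id(s)=s$. For every $x\in\X$, \eqref{eq:member} gives
\[
|x^TA_\bz(\mu-\hat\mu)|/r\le\sup_w w^T(\mu-\hat\mu)=\Delta_\id .
\]
As $\ell$ is $1$-Lipschitz, $|\E(A_\bz)-L_\ell(\hat w)|\le\Delta_\id$. Therefore
\[
\pm\big(\E(A_\bz)-\E_\bz(A_\bz)\big)\le\Delta_\id+\Delta_{\pm\ell}.
\]
By convexity of the exponential, \eqref{eq:mgf} remains true with $\frac12(\Delta_\id+\Delta_{\pm\ell})$ in place of $\Delta_\phi$. The same use of Markov's inequality shows that $\Delta_\id+\Delta_{\pm\ell}\le2\varepsilon$ with probability at least $1-\delta$, as required.
\end{proof}

\section{Guaranteed Classification Via the Uniform Bound}\label{sec:class}

The main theorem needs only \eqref{eq:member} and the case $\phi=\ell$ of Theorem \ref{thm:uniform}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
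By \eqref{eq:f}, $f_\bz(x)=w_\bz^Tx$, where
\[
w_\bz=\sum_{j=1}^m(r\alpha_j)\,\frac{A_\bz x_j}{r},\qquad\sum_{j=1}^m|r\alpha_j|\le1.
\]
Since $W$ is convex and symmetric, \eqref{eq:member} shows that $w_\bz\in W$. The coefficients $y_j/(mr)$ are feasible in \eqref{eq:f}, and the classifier they define has empirical error exactly $\E_\bz(A_\bz)$. Hence
\[
\mathscr{E}(f_\bz)\le\mathscr{E}_\bz(f_\bz)+\Delta_\ell\le\E_\bz(A_\bz)+\Delta_\ell .
\]
By Theorem \ref{thm:uniform}, $\Delta_\ell\le\varepsilon$ with probability at least $1-\delta$.
\end{proof}

\section{Rademacher Averages for Particular Norms}\label{sec:rad}

The computations in this section are standard and are needed only for the examples. Put $u=\frac1m\sum_i\sigma_iv_i$, so that $\cR_m=\EX\sup_{x\in\X}\|ux^T\|_*$.

\begin{proof}[\textbf{Proof of Example \ref{ex:sparse}}]
For $b\in\R^d$, we have $\|bx^T\|_*\le\|b\|_\infty\|x\|_\infty$ for the $L^1$-norm and $\|bx^T\|_*\le\|b\|_\infty\|x\|_2$ for the $(2,1)$-norm. This bounds $X_*$ and leaves us to estimate $\EX\|u\|_\infty$. We follow the usual argument for a finite maximum \cite{Massart}. Write $u^k$ for the coordinates of $u$. Jensen's inequality, independence and Lemma \ref{lem:hoeffding} give, for $t>0$,
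\[
e^{t\,\EX\|u\|_\infty}\le\sum_{k=1}^d\EX\big(e^{tu^k}+e^{-tu^k}\big)\le2d\,e^{t^2\kappa_\infty^2/(2m)}.
\]
Taking $t=\sqrt{2m\log(2d)}/\kappa_\infty$ yields $\EX\|u\|_\infty\le\kappa_\infty\sqrt{2\log(2d)/m}$.
\end{proof}

\begin{proof}[\textbf{Proof of Example \ref{ex:fro}}]
Both norms dominate the spectral norm, so $\|bx^T\|_*\le\|b\|_2\|x\|_2$. It remains to note that
\[
(\EX\|u\|_2)^2\le\EX\|u\|_2^2=\frac1{m^2}\sum_{i=1}^m\EX\|x_i\|_2^2\le\frac{\kappa_2^2}{m}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We proved the classification guarantee of Guo and Ying for every matrix norm from the one-example inequality \eqref{eq:one} and a single induction. Their bound for the similarity follows from the same exponential moment.

The induction uses only the Lipschitz property of the loss, so Theorem \ref{thm:uniform} is available for other margin losses, convex or not. A natural next question is whether a suitable choice of $g$ in \eqref{eq:ind}, together with a variance-sensitive version of Lemma \ref{lem:hoeffding}, gives faster rates when $\E_\bz(A_\bz)$ is small.

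\section*{Appendix}

For completeness we include Hoeffding's lemma with its standard proof.

\begin{lemma}[\cite{Hoeffding}]\label{lem:hoeffding}
If a random variable $Y$ takes values in $[c-b,c+b]$, then $\EX\, e^{tY}\le e^{t\,\EX Y+t^2b^2/2}$ for every $t\in\R$.
\end{lemma}

\begin{proof}
Let $\psi(t)=\log\EX\, e^{tY}$, so that $\psi(0)=0$ and $\psi'(0)=\EX Y$. The number $\psi''(t)$ is the variance of $Y$ under the probability measure with density $e^{tY-\psi(t)}$. It is at most the mean of $(Y-c)^2$ under that measure, and hence at most $b^2$. Taylor's formula gives the claim.
\end{proof}

\end{document}
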